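# Faking Interpolation with a Certificate: The Optimal Price of Confidence for Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

ALI-G+ trains non-interpolating models by learning approximate optimal values (AOVs) of the loss. Its convergence theorem asserts an error of $R^2/(\eta(T+1))+\rho^Kf_\star$ after $K$ AOV updates on smooth convex problems. We show that this can fail, and prove a stronger guarantee for a method whose AOVs are affine functions. The error falls by a further factor of order $K^2$, the bound holds on every sample path, and the output includes a valid lower bound on $f_\star$. Only the running time is random, and its tail is optimal. For $n$ losses and relative accuracy $1/\kappa$, with $\kappa\gtrsim n(\log\log n)^2$, the number of loss and gradient evaluations needed to succeed with probability $1-\delta$ is

$$\Theta\Big(\min\Big\{n\sqrt\kappa,\ \sqrt{n\kappa}+n^{2/3}\big(\kappa\log\tfrac1\delta\big)^{1/3}\Big\}\Big).$$

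One algorithm attains this for all $\delta$ simultaneously. The known randomised and deterministic complexities are the two ends of this formula.

## 1 Introduction

When a model can fit all of its training samples, the optimal value of each loss is known and can be used to set a Polyak step size (Berrada et al., 2020; Loizou et al., 2021). *Faking Interpolation Until You Make It* (Anonymous, n.d.) carries this idea to other problems by estimating the optimal values during training. Its analysis aims for two properties: the estimate stays below the true optimum, and the error is small after a given number of updates of the estimate. Both are stated without any probability of failure.

The error bound does not hold as stated (Appendix D). Variance reduction gives fast rates in the same setting, but in expectation. The standard way to reach confidence $1-\delta$ repeats the optimisation $\log(1/\delta)$ times, while certainty costs $\sqrt n$ times more than success in expectation (Woodworth & Srebro, 2016). We ask what a reliable guarantee has to cost.

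We first give a method, Certified ALI-G+, that has both properties on every run, at an accelerated rate (Theorem 1). We then bound every quantile of its cost (Theorem 2) and prove a matching lower bound for all randomised algorithms (Theorem 3). Table 1 compares these results with the best earlier bounds that we know of.

| Result | Guarantee | Queries, up to constants |
|---|---|---|
| Nesterov (1983) | certain | $n\sqrt\kappa$ |
| Song et al. (2020) | in expectation | $n\log\log n+\sqrt{n\kappa}$ |
| Song et al. (2020), repeated | probability $1-\delta$ | $(n\log\log n+\sqrt{n\kappa})\log\frac1\delta$ |
| **Theorem 2** | always correct; cost holds with probability $1-\delta$ | $n\log\log n+\mathcal Q(\delta)$ |
| Lower bounds of Woodworth & Srebro (2016) | in expectation; deterministic | $\sqrt{n\kappa}$; $n\sqrt\kappa$ |
| **Theorem 3** (lower bound) | probability $1-\delta$ | $\mathcal Q(\delta)$ |

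Table 1: *Complexity for $\kappa\ge16n$. The function $\mathcal Q(\delta)$ is the expression displayed in the abstract.*

## 2 Related Works

Three lines of research bear on our results.

**Polyak Steps with Estimated Optimal Values.** Hazan & Kakade (2019) refine a lower bound on $f_\star$ in the deterministic setting. Kunstner et al. (2026) avoid the unknown value through a primal-dual lifting. In the stochastic setting, Garrigos et al. (2023) learn one target per sample, and Gower et al. (2025) prove an $O(1/\sqrt T)$ rate when the targets are exact. Orvieto et al. (2022) and Orabona & D'Orazio (2025) show that inexact targets can prevent convergence.

**Variance Reduction and Acceleration.** Katyusha (Allen-Zhu, 2017), VRADA (Song et al., 2020) and RECAPP (Carmon et al., 2022) attain accelerated rates in expectation. Our parameter step is that of MISO (Mairal, 2015; see also Defazio et al., 2014), and averaging its duality gaps follows Shalev-Shwartz & Zhang (2013). Our outer loop is an inexact accelerated proximal point method (Monteiro & Svaiter, 2013; Lin et al., 2015). It uses dual warm starts (Frostig et al., 2015), gradient extrapolation (Lan & Zhou, 2018) and an optimistic step (Rakhlin & Sridharan, 2013). We add an exponential tail bound for a stage of $O(n)$ queries, and a checkable acceptance test under which acceleration holds on every path without a logarithmic loss.

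**Confidence and Lower Bounds.** General boosting procedures multiply the cost by at least $\log(1/\delta)$ (Nemirovski & Yudin, 1983; Davis et al., 2021). Restarting an algorithm that can check its answer is also classical (Luby et al., 1993). Our lower bound takes its chain of hidden directions, and its insensitive margins, from Woodworth & Srebro (2016). They already observe that copying a link into more losses makes it both more important and easier to find. We show that this trade-off determines the dependence on $\delta$.

## 3 Preliminaries

**Loss Function.** Let $f=\frac1n\sum_{z=1}^n\ell_z$, where each $\ell_z:\mathbb R^d\to[0,\infty)$ is convex and $\beta$-smooth. We assume that $f$ has a minimiser $w_\star$ with $\|w_0-w_\star\|\le R$, and write $f_\star=f(w_\star)$. The value $f_\star$ is unknown and may be positive.

**Learning Task.** A *query* $(z,w)$ returns $\ell_z(w)$ and $\nabla\ell_z(w)$. An algorithm knows $\beta$ and $R$, chooses its queries adaptively and possibly at random, and seeks a point with $f(w)-f_\star\le\epsilon$. The dimension is unrestricted. We set $\kappa=\beta R^2/\epsilon$ and

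$$\mathcal Q(\delta)=\min\Big\{n\sqrt\kappa,\ \sqrt{n\kappa}+n^{2/3}\big(\kappa\log\tfrac1\delta\big)^{1/3}\Big\},\qquad \mathcal Q(0)=n\sqrt\kappa .$$

**The Global ALI-G+ Algorithm.** The method analysed by Anonymous (n.d.) keeps one scalar AOV $\tilde f$, initially zero. It moves along $-\nabla\ell_z(w)$ with step size $(\ell_z(w)-\tilde f)/\|\nabla\ell_z(w)\|^2$, clipped to $[0,\eta]$. After a stage of $T$ steps with best iterate $\bar w$, it replaces $\tilde f$ by $(\phi\tilde f+f(\bar w))/(1+\phi)$, where $\phi>1$. Theorem 1 of that paper asserts that for $\eta\le1/(2\beta)$, after $K$ updates,

$$f(\bar w)-f_\star\le\frac{\|w_0-w_\star\|^2}{\eta(T+1)}+\Big(\frac{\phi}{\phi+1}\Big)^Kf_\star. \tag{1}$$

## 4 Training with Affine AOVs

**Motivation.** The argument for (1) needs the Polyak ratio to be at least $1/(2\beta)$. This is guaranteed when the AOV lies below the loss everywhere, but a constant with that property cannot exceed $\inf\ell_z$. An affine function can lie below $\ell_z$ and still touch it at $w_\star$.

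We therefore keep a table of affine functions $m_z\le\ell_z$. Let $m=\frac1n\sum_zm_z$, let $g$ be the slope of $m$, and set $\tau=\eta n$. For a *centre* $y$ define

$$F_y(x)=f(x)+\frac{\|x-y\|^2}{2\tau},\qquad D_m(y)=\min_x\Big\{m(x)+\frac{\|x-y\|^2}{2\tau}\Big\}=m(y)-\frac\tau2\|g\|^2 .$$

The minimum is attained at $y-\tau g$. The function $D_m$ is affine with slope $g$, and $D_m\le f$.

**Updating the Parameters.** The residual $r_z=\ell_z-m_z$ is non-negative and $\beta$-smooth. A *step on $z$* at the point $w$ replaces $m_z$ by the tangent of $\ell_z$ at $w$ and moves to

$$w^+=w-\eta\nabla r_z(w), \tag{2}$$

where $r_z$ is the residual before the replacement. This preserves the relation $w=y-\tau g$. For $\eta\le1/(2\beta)$, Lemma 1 shows that (2) is exactly the ALI-G update applied to $r_z$.

**Updating the AOVs.** Each stage sweeps through the data once in order and then samples at random. The sweep prevents any one sample from carrying too much of the remaining gap. A stage is *accepted* if it passes the test in line 6 below, and *rejected* otherwise.

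**Algorithm 1** (One AOV update at centre $y$)

1. Set $D_{\rm old}=D_m(y)$ and $w=y-\tau g$.
2. **repeat** the following stage:
3. &emsp; Take a step on each of $z=1,\dots,n$.
4. &emsp; Take $80n$ steps on independent uniform indices.
5. &emsp; Let $\bar w$ be the mean of the starting points of these $80n$ steps, and compute $U=F_y(\bar w)$.
6. **until** $3\,(U-D_m(y))\le D_m(y)-D_{\rm old}$.
7. Return $\bar w$, $U$, the affine function $D_m$ and its slope $g$.

The table persists between calls. The outer loop uses the weights

$$A_k=\frac{\tau(k+2)(k+3)}{36},\qquad \alpha_k=A_k-A_{k-1}=\frac{\tau(k+2)}{18}.$$

**Algorithm 2** (Certified ALI-G+)

1. **Input:** $w_0$, $\eta$, $R$, integers $J\ge1$ and $N\ge0$, and an initial table.
2. Set $y_0=w_0$ and call Algorithm 1 at $y_0$ a total of $J$ times. Denote the last output by $(\bar w_0,U_0,D_0,g_0)$.
3. Set $\psi_0(u)=\frac12\|u-w_0\|^2+A_0D_0(u)$.
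4. **for** $k=1,\dots,N$ **do**
5. &emsp; Set $u_k=\arg\min\psi_{k-1}-\alpha_kg_{k-1}$ and $y_k=(A_{k-1}y_{k-1}+\alpha_ku_k)/A_k$.
6. &emsp; Call Algorithm 1 at $y_k$ to obtain $(\bar w_k,U_k,D_k,g_k)$.
7. &emsp; Set $\psi_k=\psi_{k-1}+\alpha_k(2D_k-D_{k-1})$.
8. Return $\bar w=\bar w_N$ and the global AOV $\tilde f=(\min\psi_N-R^2/2)/A_N$.

**Implementation Details.** A stage uses $82n$ queries. The table takes $O(nd)$ memory, and $\psi_k$ is stored as one vector and one scalar. The bound $R$ affects only $\tilde f$, not the iterates.

## 5 Guarantees

### 5.1 Convergence on Every Run

**Theorem 1 (Smooth and Convex: Certified ALI-G+).** *Let $0<\eta\le1/(2\beta)$ and $K\ge1$. Run Algorithm 2 from the table $m_z=0$, with $J=\lceil K/2\rceil$ and $N=\lfloor K/2\rfloor$, so that it makes $K$ AOV updates. It terminates almost surely, and every possible output satisfies $\tilde f\le f_\star$ and*

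$$f(\bar w)-f_\star\le f(\bar w)-\tilde f\le\frac{107}{(K+3)^2}\Big(\frac{R^2}{\eta n}+2^{-K}f_\star\Big). \tag{3}$$

*It uses more than $2K$ stages with probability at most $\exp(-K/(\eta\beta))$.*

For stages of length $T=\Theta(n)$, the bound (3) improves both terms of (1) by a factor of order $K^2$. The exponent of the tail bound also grows with $K$, which is the source of the cube root below.

### 5.2 The Price of Confidence

**Theorem 2 (All Confidence Levels at Once).** *Let $\kappa\ge n\ge2$. A restarted version of Algorithm 2, given $\beta$, $R$ and $\epsilon$, always returns a pair with*

$$\tilde f\le f_\star\le f(\bar w)\le\tilde f+\epsilon .$$

*For an absolute constant $C$ and every $\delta\in[0,1/2]$, with probability at least $1-\delta$ it uses at most*

$$C\big(n\log\log(8n)+\mathcal Q(\delta)\big)$$

*queries. The algorithm does not depend on $\delta$.*

**Theorem 3 (Lower Bound).** *Let $n\ge2$, $\kappa\ge16n$ and $\delta\in[0,1/4]$. For every randomised algorithm that makes at most $\mathcal Q(\delta)/432$ queries, there is a problem as in Section 3, with $f_\star=0$, on which its output has error greater than $\epsilon$ with probability greater than $\delta$.*

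Stopping an algorithm when it exceeds a budget shows that Theorem 3 also bounds the cost quantiles of methods that never err. The two theorems match up to an absolute constant once $\kappa\ge n\max\{16,(\log\log 8n)^2\}$. There are then three regimes.

| Confidence | Optimal number of queries |
|---|---|
| $\log\frac1\delta\le\sqrt{\kappa/n}$ | $\Theta(\sqrt{n\kappa})$ |
| $\sqrt{\kappa/n}\le\log\frac1\delta\le n\sqrt\kappa$ | $\Theta\big(n^{2/3}(\kappa\log\frac1\delta)^{1/3}\big)$ |
| $n\sqrt\kappa\le\log\frac1\delta$ | $\Theta(n\sqrt\kappa)$ |

Table 2: *In the first regime confidence costs only a constant factor. In the last, randomisation no longer helps.*

For example, take $\kappa=n^2$ and $\delta=e^{-\sqrt n}$. Repetition and full-gradient acceleration both give $O(n^2)$ queries, while the optimal number is $\Theta(n^{3/2})$. Integrating Theorem 2 over $\delta$ gives expected cost $O(n\log\log(8n)+\sqrt{n\kappa})$. This equals the bound of VRADA, with an output that is always certified.

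## 6 Discussion

Affine AOVs let a stochastic method check its own progress. An unlucky stage then loses only the time spent on it, and this is enough to obtain the optimal dependence on the confidence level.

The results have three limitations. First, the method stores a slope for each sample, whereas ALI-G+ stores scalars. Second, Theorem 3 does not account for the additive $n\log\log n$ term in Theorem 2, and we claim no optimality for $\kappa<16n$. Third, the constants are large and we have run no experiments. It would be useful to know whether the same tail can be attained with $O(n+d)$ memory.

## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

Anonymous. Faking interpolation until you make it. Manuscript under double-blind review, n.d.

L. Berrada, A. Zisserman, and M. P. Kumar. Training neural networks for and by interpolation. *ICML*, 2020.

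Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.

A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

G. Garrigos, R. M. Gower, and F. Schaipp. Function value learning. arXiv:2307.14528, 2023.

R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

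R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

F. Kunstner, R. D'Orazio, V. S. Portella, and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 2018.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 1993.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

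A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.

A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

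## A Theoretical Behaviour of Certified ALI-G+

Throughout this appendix $b=1/(\eta\beta)\ge2$.

### A.1 Proof of Theorem 1

We analyse one step, then one stage, and then the outer loop.

**Lemma 1 (One Step).** *For all $x,y$ and every table,*

$$F_y(x)-D_m(y)=f(x)-m(x)+\frac1{2\tau}\|x-y+\tau g\|^2. \tag{4}$$

*Moreover $\|\nabla r_z\|^2\le2\beta r_z$, and a step on $z$ at $w=y-\tau g$ increases $D_m(y)$ by at least $r_z(w)/(2n)$.*

*Proof.* Completing the square gives

$$m(x)+\frac{\|x-y\|^2}{2\tau}=D_m(y)+\frac{\|x-w\|^2}{2\tau},$$

which implies (4). Smoothness gives $0\le r_z(x-\nabla r_z(x)/\beta)\le r_z(x)-\|\nabla r_z(x)\|^2/(2\beta)$.

The step adds $\frac1n(r_z(w)+\langle\nabla r_z(w),x-w\rangle)$ to $m(x)$. Minimising over $x$, we see that $D_m(y)$ increases by

$$\frac1n\Big(r_z(w)-\frac\eta2\|\nabla r_z(w)\|^2\Big)\ge\frac{1-\eta\beta}{n}\,r_z(w)\ge\frac{r_z(w)}{2n}.\qquad\square$$

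**Lemma 2 (Rejections Are Rare).** *Given the past, a stage is rejected with probability at most $e^{-2b}$. If $b\ge16n$ it is never rejected. Consequently $K$ calls of Algorithm 1 terminate almost surely, and use more than $2K$ stages with probability at most $e^{-bK}$.*

*Proof.* Let $p$ minimise $F_y$, and let $\Delta=F_y(p)-D_m(y)$ at the start of the stage. By Lemma 1, $D_m(y)$ never decreases during a call. Hence $\Delta\le U-D_{\rm old}$. The test in line 6 is equivalent to $4(U-D_m(y))\le U-D_{\rm old}$, so it suffices that the final gap $U-D_m(y)$ is at most $\Delta/4$.

By (4) with $x=p$, every iterate of the stage satisfies $\|w-p\|^2\le2\tau\Delta$. After the sweep, each $m_z$ is a tangent at one of these iterates. Smoothness therefore gives, at the starting point $w_t$ of every random step and for every $z$,

$$0\le r_z(w_t)\le\frac\beta2\big(2\sqrt{2\tau\Delta}\big)^2=\frac{4n\Delta}b=:H .$$

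If $\Delta=0$, all iterates equal $p$ and the final gap is zero. Otherwise let $X_t=r_{z_t}(w_t)/H\in[0,1]$, and let $\mu_t$ be its conditional mean given the past. By (4), $H\mu_t=F_y(w_t)-D_m(y)$ for the table at time $t$. Convexity of $F_y$ and monotonicity of $D_m(y)$ bound the final gap by

$$\frac{H}{80n}\sum_t\mu_t=\frac{\Delta}{20b}\sum_t\mu_t .$$

A rejection thus requires $\sum_t\mu_t>5b$. Since $\sum_t\mu_t\le80n$, this is impossible for $b\ge16n$.

The total increase of $D_m(y)$ during the stage is at most $\Delta$. Lemma 1 then gives $\sum_tX_t\le2n\Delta/H=b/2$. As $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\mu_t/2}$. Hence

$$\mathbb E\exp\Big(\tfrac12\sum_t\mu_t-\sum_tX_t\Big)\le1 .$$

On a rejection the exponent exceeds $2b$, so Markov's inequality proves the first claim. Almost sure termination follows.

If $K$ calls use more than $2K$ stages, at least $K$ of the first $2K$ stages are rejected. This has probability at most $\binom{2K}Ke^{-2bK}\le4^Ke^{-2bK}\le e^{-bK}$. $\square$

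**Lemma 3 (Acceleration on Every Path).** *Let $\Delta_0=\min F_{w_0}-D_m(w_0)$ for the initial table. Every output of Algorithm 2 satisfies $\tilde f\le f_\star$ and*

$$f(\bar w)-\tilde f\le\frac{20}{(N+2)(N+3)}\Big(\frac{R^2}\tau+\frac43\,4^{-J}\Delta_0\Big).$$

*Proof.* The weights satisfy $\alpha_1=A_0=\tau/6$. For $k\ge1$ they also satisfy $\alpha_{k+1}\le2\alpha_k$ and $6\alpha_k^2\le\tau A_{k-1}$.

*The AOV is a lower bound.* By the first two facts, $\psi_N(u)-\frac12\|u-w_0\|^2$ is a non-negative combination of $D_0(u),\dots,D_N(u)$ with total weight $A_N$. Each $D_k\le f$, so $\min\psi_N\le\psi_N(w_\star)\le A_Nf_\star+R^2/2$. Thus $\tilde f\le f_\star$.

*A monotone quantity.* Define

$$e_k=U_k-D_k(y_k)\ge0,\qquad P_k=U_k+2e_k,\qquad E_k=2D_k-D_{k-1}.$$

For $k\ge1$ the acceptance test says that $D_k(y_k)-D_{k-1}(y_k)\ge3e_k$. Therefore

$$P_k\le E_k(y_k). \tag{5}$$

Let $q=U_{k-1}-D_k(y_{k-1})$ and $c=\bar w_{k-1}-y_{k-1}$. Apply (4) at $x=\bar w_{k-1}$ and $y=y_{k-1}$ to the tables that define $D_k$ and $D_{k-1}$. This gives

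$$2q+e_{k-1}\ge\frac1{2\tau}\big(2\|c+\tau g_k\|^2+\|c+\tau g_{k-1}\|^2\big)\ge\frac\tau3\|g_k-g_{k-1}\|^2,$$

where we used $\|s-s'\|^2\le3\|s\|^2+\frac32\|s'\|^2$. It follows that

$$E_k(y_{k-1})=U_{k-1}-2q+e_{k-1}\le P_{k-1}-\frac\tau3\|g_k-g_{k-1}\|^2. \tag{6}$$

Let $v=\arg\min\psi_{k-1}=u_k+\alpha_kg_{k-1}$, and let $h=2g_k-g_{k-1}$ be the slope of $E_k$. Since $\psi_{k-1}$ has identity Hessian,

$$\begin{aligned}
\min\psi_k-\min\psi_{k-1}&=\alpha_kE_k(v)-\tfrac12\alpha_k^2\|h\|^2\\
&=\alpha_kE_k(u_k)-\tfrac12\alpha_k^2\|h-g_{k-1}\|^2+\tfrac12\alpha_k^2\|g_{k-1}\|^2\\
&\ge\alpha_kE_k(u_k)-2\alpha_k^2\|g_k-g_{k-1}\|^2 .
\end{aligned}\tag{7}$$

Because $E_k$ is affine, $A_kE_k(y_k)=A_{k-1}E_k(y_{k-1})+\alpha_kE_k(u_k)$. Combining this with (5)–(7) and $2\alpha_k^2\le\tau A_{k-1}/3$ yields

$$A_kP_k-\min\psi_k\le A_{k-1}P_{k-1}-\min\psi_{k-1}.$$

*Its initial value.* Apply (4) at $x=w_\star$ and $y=w_0$, and use $f_\star\le U_0$. We get $\|w_\star-w_0+\tau g_0\|^2\le R^2+2\tau e_0$, and so $\tau^2\|g_0\|^2\le4R^2+4\tau e_0$. Hence

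$$A_0P_0-\min\psi_0=3A_0e_0+\tfrac12A_0^2\|g_0\|^2\le\frac{R^2}{18}+\frac{5\tau e_0}9 .$$

Since $f(\bar w_N)\le P_N$, we conclude that $A_N(f(\bar w)-\tilde f)\le\frac59(R^2+\tau e_0)$.

*The first $J$ calls.* Let $\Delta_j$ be the value of $\min F_{w_0}-D_m(w_0)$ after the $j$th call. The gap $U-D_m(w_0)$ of that call is at least $\Delta_j$. By the acceptance test it is at most $(\Delta_{j-1}-\Delta_j)/3$. Thus $\Delta_j\le\Delta_{j-1}/4$ and $e_0\le\Delta_{J-1}/3\le\frac434^{-J}\Delta_0$. Substituting this and the value of $A_N$ proves the lemma. $\square$

*Proof of Theorem 1.* The zero table is valid because the losses are non-negative. It has $\Delta_0\le f_\star+R^2/(2\tau)$. As $4^{-J}\le\min\{1/4,2^{-K}\}$, the bracket in Lemma 3 is at most $\frac43(R^2/\tau+2^{-K}f_\star)$. Also $(N+2)(N+3)\ge(K+3)^2/4$. This gives (3), since $320/3<107$. The claims about termination and the number of stages are Lemma 2. $\square$

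## B Attaining Every Confidence Level

In this appendix and the next we translate and rescale so that $w_0=0$ and $\beta=R=1$. Then $\epsilon=1/\kappa$. Let $L=\lceil\log_2(2n)\rceil$.

### B.1 Proof of Theorem 2

Starting from the tangents at $w_0$ would prove the theorem with $\log n$ in place of $\log\log n$. The next lemma supplies a better starting table. It combines the estimator of Johnson & Zhang (2013), increasing regularisation as in Allen-Zhu (2018), the selection rule of Nemirovski & Yudin (1983), and a square-root recursion like that of Song et al. (2020).

**Lemma 4 (Warm Start).** *With $O(n\log\log(8n))$ queries one can compute a point $a$ such that $\|a\|\le3$ always, and $\|\nabla f(a)\|\le2L^7/n$ with probability at least $1-e^{-L^3}$.*

*Proof.* If $L^7\ge n$, return $0$. Otherwise set $\theta=L^7/n$ and $S=\lceil(108L)^2/\theta\rceil=O(n/L^5)$.

Let $\pi_s(x)$ minimise $f+\frac1{2s}\|\cdot-x\|^2$, so that $x-\pi_s(x)=s\nabla f(\pi_s(x))$. Both $\pi_s$ and $I-\pi_s$ are non-expansive. Since $u=\pi_s(u+s\nabla f(u))$, we have $\|u-\pi_s(u)\|\le s\|\nabla f(u)\|$. Therefore, for all $x$ and $u$,

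$$\|\nabla f(\pi_s(x))\|\le\|\nabla f(u)\|+\|x-u\|/s. \tag{8}$$

*Estimating a proximal point.* Let $s\le S$ and $p=\pi_s(x)$. Suppose that $p$ and an anchor $a$ both lie within distance $2$ of $w_\star$, and that both have gradient norm at most $G\le1$. Starting from $u=x$, take $S\lceil\log_2S\rceil$ steps

$$u^+=\frac{u-(s/S)v+x/S}{1+1/S},\qquad v=\nabla\ell_z(u)-\nabla\ell_z(a)+\nabla f(a),$$

with independent uniform $z$. Then $(1+1/S)(u^+-p)=u-p-(s/S)(v-\nabla f(p))$.

The vector $v-\nabla f(p)$ is the sum of $\nabla\ell_z(u)-\nabla\ell_z(p)$ and a centred term. By co-coercivity, the second moment of the centred term is at most

$$\mathbb E\|\nabla\ell_z(p)-\nabla\ell_z(a)\|^2\le\langle\nabla f(p)-\nabla f(a),p-a\rangle\le8G .$$

Expanding the square, and using co-coercivity again with $s/S\le1$, gives

$$(1+1/S)^2\,\mathbb E\|u^+-p\|^2\le\|u-p\|^2+16Gs^2/S^2 .$$

Initially $\|x-p\|\le sG$. The last iterate therefore has mean squared error at most $s^2G^2/S^2+8Gs^2/S\le9Gs^2/S$. With probability at least $3/4$ it lies within $\varrho=6s\sqrt{G/S}$ of $p$.

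Repeat this independently $16L^3$ times. Select a result that is the centre of the smallest ball containing more than half of the results. By Hoeffding's inequality, more than half of the results are within $\varrho$ of $p$, except with probability $e^{-2L^3}$. On that event the selected ball has radius at most $2\varrho$ and contains one of them. The selected point is then within $3\varrho\le s\zeta$ of $p$, where $\zeta=\sqrt{\theta G}/(6L)$.

*One round.* Suppose that $\|a-w_\star\|\le2$ and $\|\nabla f(a)\|\le G$, with $G\in[\theta,1]$. Put $G'=\sqrt{\theta G}\in[\theta,G]$ and $s_j=2^{1-j}/G'$. Then $s_0\le S$ and $s_L\le1$. Start from $x_0=0$. For $j=0,\dots,L$, let $x_{j+1}$ be the above estimate of $p_j=\pi_{s_j}(x_j)$.

As long as the earlier estimates succeed, non-expansiveness and (8) give by induction

$$\|p_j-w_\star\|\le\|x_j-w_\star\|\le1+\zeta\sum_{i<j}s_i\le2,\qquad \|\nabla f(p_j)\|\le\frac{G'}2+2j\zeta\le G .$$

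Here (8) is used with $u=w_\star$ for $j=0$, and with $u=p_{j-1}$ afterwards. So the hypotheses of each estimate hold. The new anchor $x_{L+1}$ is within $1+2s_0\zeta\le2$ of $w_\star$, and its gradient norm is at most $G'/2+(2L+1)\zeta\le G'$. The round costs $n+O(L^4S\log S)=O(n)$ queries.

*All rounds.* Begin with $a=0$ and $G=1$, and perform $\lceil\log_2L\rceil$ rounds. The final gradient bound is at most $\theta^{1-1/L}\le2\theta$. There are at most $e^{L^3}$ estimates, so all succeed with probability at least $1-e^{-L^3}$. If the final anchor has norm greater than $3$, which requires a failure, return $0$ instead. $\square$

*Proof of Theorem 2.* Compute $a$ by Lemma 4, and compute the tangents of all losses at $a$. Set $J=\lceil\log_2(3+n\|\nabla f(a)\|)\rceil$. Then $J=O(L)$ always, and $J=O(\log\log(8n))$ except with probability $e^{-L^3}$. For $i=1,2,\dots$ define

$$N_i=2^i\max\big\{J,\lceil\sqrt{40\kappa/n}\,\rceil\big\},\qquad\eta_i=\frac{40\kappa}{nN_i^2}\le\frac14 .$$

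Run $i$ executes Algorithm 2 with parameters $(\eta_i,J,N_i)$, starting from the tangents at $a$. It is abandoned if it has not finished after $2(J+N_i)$ stages. We return the output of the first run that finishes.

*Correctness.* Using (4) at $x=a$ and $\tau\le n$,

$$\Delta_0\le\frac{\|a+\tau\nabla f(a)\|^2}{2\tau}\le\frac{4^J}{2\tau}.$$

Lemma 3 gives $\tilde f\le f_\star$ and $f(\bar w)-\tilde f\le40/(\tau N_i^2)=\epsilon$.

*Cost.* Run $i$ uses $O(nN_i)$ queries. For any $M$, the runs up to and including the first with $N_i\ge M$ therefore use

$$O\big(nJ+\sqrt{n\kappa}+nM\big) \tag{9}$$

queries. By Lemma 2, given the past, run $i$ is abandoned with probability at most $\exp(-nN_i^3/(40\kappa))$. It is never abandoned if $N_i^2\ge640\kappa$.

Take $M=\sqrt{640\kappa}$ in (9). Since $L=O(\sqrt\kappa)$, the total cost is always $O(n\sqrt\kappa)$. This covers the first term of the minimum in $\mathcal Q(\delta)$, and the case $\delta=0$.

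For $\delta>0$ take $M=(40\kappa\log(2/\delta)/n)^{1/3}$. Then (9) bounds the cost of all runs with probability at least $1-\delta/2$, and $nM=O(n^{2/3}(\kappa\log\frac1\delta)^{1/3})$. It remains to bound $nJ$.

If $\delta\ge2e^{-L^3}$, then $J=O(\log\log(8n))$ except with probability $\delta/2$. Otherwise $\log(2/\delta)>L^3$, so $M\ge L$ and $J=O(M)$ always. In both cases the stated bound follows. $\square$

## C Limits for Arbitrary Algorithms

### C.1 Proof of Theorem 3

**The Hard Problem.** Let $h=\lfloor n/2\rfloor\ge n/3$, and fix two disjoint sets of $h$ indices, called odd and even. Fix integers $k\ge1$ and $1\le b\le1+h/4$. For $j=1,\dots,k$, draw independently:

- a uniform $b$-element subset $Z_j$ of the index set with the parity of $j$;
- a unit vector $\xi_j\in(\mathbb R^{d_0})^k$, supported on block $j$, whose entries there are independent uniform signs times $d_0^{-1/2}$.

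Write $w_{(j)}$ for block $j$ of $w$, and let $\omega=1/(2k^{3/2})$. *Link $1$* is the constraint $\langle\xi_1,w\rangle\ge k^{-1/2}$. For $j\ge2$, *link $j$* is the constraint $\langle\xi_{j-1}-\xi_j,w\rangle\le\omega$.

Let $C_z$ consist of the points of the closed unit ball that satisfy every link $j$ with $z\in Z_j$. Define

$$\ell_z(w)=\tfrac12\operatorname{dist}(w,C_z)^2 .$$

These losses are non-negative, convex and $1$-smooth. Their values and gradients at $w$ are determined by the projection of $w$ onto $C_z$. The unit vector $k^{-1/2}\sum_j\xi_j$ lies in every $C_z$, so $f_\star=0$ and $R=1$ is valid. By parity, different links of the same loss involve disjoint blocks.

**The Truncated Oracle.** This oracle keeps a *level* $s$, initially $0$. It answers a query $(z,w)$ using the set $C_z^s$, which is defined like $C_z$ but omits the links $j>s+1$. If $s<k$ and $z\in Z_{s+1}$, it then increases the level by one. Call $w$ *uninformed at level $s$* if

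$$|\langle\xi_j,w\rangle|\le\tfrac\omega2\|w_{(j)}\|\qquad\text{for all }j>s .$$

**Lemma 5 (Unreached Links Force an Error).** *Suppose an algorithm makes at most $Q$ queries and, against the truncated oracle, ends below level $k$ with probability $P$. Against the true oracle, its output satisfies $f(\hat w)>b/(16nk^2)$ with probability at least $P-2k(Q+1)e^{-d_0\omega^2/8}$.*

*Proof.* *The oracles agree at uninformed points.* Let $w$ be uninformed at level $s$, and let $p$ be its projection onto $C_z^s$. Consider a block $j$ that occurs in an omitted link of $\ell_z$. Then $j>s$, and no retained link of $\ell_z$ involves this block.

With the other blocks fixed, $p_{(j)}$ is the projection of $w_{(j)}$ onto a ball centred at the origin. It is therefore a multiple of $w_{(j)}$ of norm at most $1$, and $|\langle\xi_j,p\rangle|\le\omega/2$. So $p$ satisfies the omitted links, and is also the projection onto $C_z$.

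*All points are likely to be uninformed.* Run the algorithm against the truncated oracle. Fix $j$, and condition on all randomness except $\xi_j$. No answer involves $\xi_j$ until the one that raises the level to $j$. Thus the event that the $t$th point is chosen at a level below $j$ does not depend on $\xi_j$. On that event, neither does the point.

By Hoeffding's inequality, such a point violates the condition for block $j$ with probability at most $2e^{-d_0\omega^2/8}$. Take a union bound over the blocks, the queries and the output. Outside an event of probability $2k(Q+1)e^{-d_0\omega^2/8}$, all these points are uninformed and the two runs coincide.

*An uninformed output has large error.* Let $\hat w$ be uninformed at a level below $k$, and let $w'$ be its projection onto the unit ball. Then $f(\hat w)\ge f(w')$ and $|\langle\xi_k,w'\rangle|\le\omega/2$. Let $\nu_j\ge0$ be the amount by which $w'$ violates link $j$. Telescoping gives

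$$\sum_j\nu_j\ge k^{-1/2}-(k-\tfrac12)\omega>\tfrac12k^{-1/2}.$$

The links of one loss have orthogonal normals of squared length at most $2$. Hence $\ell_z(w')\ge\frac14\sum_{j:z\in Z_j}\nu_j^2$. By Cauchy–Schwarz,

$$f(w')\ge\frac b{4n}\sum_j\nu_j^2>\frac b{16nk^2}.\qquad\square$$

**Lemma 6 (Slow Runs).** *If $Q\le kh/4$, then $P\ge4^{-bk}$. If in addition $b=1$, then $P\ge1/2$.*

*Proof.* Extend the truncated run indefinitely with a fixed dummy query. Call a level $s<k$ *slow* if it is never reached, or if more than $h/2$ queries are made at it.

Condition on the algorithm's random seed, on all $\xi_j$, and on $Z_1,\dots,Z_s$. This determines the run until level $s$ is reached. It also determines the sequence of indices that would be queried afterwards if none of them belonged to $Z_{s+1}$.

The set $Z_{s+1}$ is still uniform. It misses the first $\lfloor h/2\rfloor$ indices of that sequence with probability at least

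$$\prod_{i=0}^{b-1}\frac{h-\lfloor h/2\rfloor-i}{h-i}\ge4^{-b},$$

and with probability at least $1/2$ when $b=1$. On this event level $s$ is slow.

So all $k$ levels are slow with probability at least $4^{-bk}$. When $b=1$, the number of slow levels stochastically dominates a $\mathrm{Binomial}(k,1/2)$ variable, and is at least $k/2$ with probability at least $1/2$. In either case, reaching level $k$ takes more than $kh/4$ queries. $\square$

*Proof of Theorem 3.* Set

$$x_1=\frac14\sqrt{\frac\kappa n}\ge1,\qquad x_2=\min\Big\{\frac{\sqrt\kappa}{14},\ \frac14\Big(\frac{\kappa\log(1/\delta)}n\Big)^{1/3}\Big\},$$

and choose $k=\lfloor\max\{x_1,x_2\}\rfloor$ and $b=\lceil16nk^2/\kappa\rceil$. Then $b/(16nk^2)\ge\epsilon$. Moreover

$$\mathcal Q(\delta)\le n(4x_1+14x_2)\le36nk\le108hk,$$

so the algorithm makes at most $kh/4$ queries.

If $k\le x_1$, then $b=1$, and Lemma 6 gives $P\ge1/2>\delta$.

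Otherwise $x_1<k\le x_2$. Then $b-1\le16n/196\le h/4$, so $b$ is admissible. Also $b\le32nk^2/\kappa$, which gives $bk\le\frac12\log(1/\delta)$. Lemma 6 yields $P\ge4^{-bk}>\delta$. This includes the case $\delta=0$.

In both cases choose $d_0$ so large that the subtracted term in Lemma 5 is less than $P-\delta$. The failure probability, averaged over the random problem, then exceeds $\delta$. It therefore exceeds $\delta$ for some fixed problem. $\square$

## D Failure of the Scalar AOV

**Proposition 1 (Counterexample to (1)).** *There are four non-negative, convex, $1$-smooth losses and a starting point for which every iterate of Global ALI-G+ with $\eta=1/2$ has error at least $1/64$. This holds for all $\phi>1$, all stage lengths and all sampled indices.*

*Proof.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Take $\ell_z(w)=3+\frac12\|w-\mathbf e_z\|^2$ for $z\le3$, take $\ell_4=0$, and start at $\mathbf e_1$.

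On the probability simplex $f\le3$. While the iterates remain there, the AOV is a convex combination of $0$ and values of $f$, so $\tilde f\le3$. For $z\le3$ the Polyak ratio is then at least $1/2$, and the update is $w\mapsto(w+\mathbf e_z)/2$. This formula also holds when the gradient vanishes. For $z=4$ the point does not move.

By induction, every iterate lies in the simplex and has a coordinate of at least $1/2$. Since $w_\star=(\frac13,\frac13,\frac13)$,

$$f(w)-f_\star=\frac38\|w-w_\star\|^2\ge\frac38\Big(\frac1{36}+\frac2{144}\Big)=\frac1{64}.\qquad\square$$

The right-hand side of (1) tends to zero as $T$ and $K$ grow, so (1) fails even in expectation. The first inequality in equation (16) of Anonymous (n.d.) is reversed when $\tilde f>0$. For affine AOVs, Lemma 1 provides the bound that this step was meant to supply.
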